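# Secretary Roommate Matching With Large Rooms and No Rejections

Claude

*Autonomous unpublished manuscript*

## Abstract

In online roommate matching, persons arrive in uniformly random order and each must be given a bed at once. Welfare comes from both rooms and roommates. We ask how large the rooms must be for an online algorithm to lose almost nothing. Consider $m\ge2$ rooms with $c\ge\max\{2,\ln^2m\}$ beds each, $n=mc$ persons, and utilities in $[0,1]$, so that welfare is at most $nc$. Put $\varepsilon=(\ln^2m/c)^{1/3}$. We prove that the optimal worst-case additive regret is
$$\varepsilon nc=n\,(c\ln m)^{2/3},$$
up to a factor $O(\ln(e/\varepsilon))$. In this range, therefore, the regret is $o(nc)$ if and only if $c/\ln^2m\to\infty$. Both exponents differ from those for additive objectives, where a loss of $\varepsilon$ needs capacity of order $\varepsilon^{-2}\ln m$. Our algorithm solves one NP-hard offline instance on its first arrivals and is otherwise efficient. The lower bounds hold for all algorithms, even under i.i.d. arrivals from an unknown distribution.

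## 1 Introduction

Larger capacities usually make online allocation easier. When $k$ secretaries can be hired from a random-order sequence, the fraction of the optimum that is lost is $\Theta(k^{-1/2})$ (Kleinberg 2005). For packing problems with $m$ resources, capacities of order $\varepsilon^{-2}\ln m$ are sufficient, and in general necessary, for a loss of $\varepsilon$ (Agrawal, Wang, and Ye 2014; Kesselheim et al. 2014).

Goyal (2022) studies secretary matching when nobody may be rejected. His bound for bipartite matching improves when the capacities go from one to two. He also treats *roommate matching*, in which two persons sharing a room derive utility from each other. Many shared resources, such as classes and project teams, hold far more than two persons. This suggests the following question.

> Does capacity still remove the cost of deciding online when the value comes from roommates? If so, how much capacity is needed?

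Two new difficulties appear. First, it is not enough to send each arrival to the room whose early members she likes best, because the later arrivals must also like each other. Second, the value of an early placement depends on the later ones. An algorithm that changes its mind about the best grouping wastes what it has already done.

We show that capacity does remove the cost, but that more of it is needed. The required room size is $\varepsilon^{-3}\ln^2m$, up to powers of $\ln(e/\varepsilon)$.

### 1.1 Related Work

The roommate market is due to Chan et al. (2016). Huzhang et al. (2017) introduced its random-order version and gave an $O(c^2)$-competitive algorithm for rooms with $c$ beds. Goyal (2022) reports the ratio $7.96$ for $c=2$. Random arrivals have also been studied in coalition formation (Bullinger and Romen 2023) and correlation clustering with a bounded number of clusters (Derakhshan et al. 2026). These works concern multiplicative ratios. We know of no earlier bound showing that the loss in roommate matching vanishes for large rooms.

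The closest techniques come from offline algorithms for dense graphs. Arora, Karger, and Karpinski (1999) linearize a quadratic objective by requiring a solution to reproduce estimated neighborhood counts. Mathieu and Schudy (2008) enumerate labelings of a small sample and extend them greedily in random order. Alon et al. (2003) estimate the optimum from a vertex sample. For Max-Cut, the optimal sample size $O(\varepsilon^{-2})$ was obtained recently (Bender and Krauthgamer 2026; He 2026; Bei and Wu 2026). These results measure error in units of $n^2$. Our entire welfare is at most $n^2/m$, we need the sharp dependence on $m$, and we can try only one labeling of the sample.

Our algorithm combines the linearization idea with approachability (Blackwell 1956), in the primal-dual form used for random-order problems by Agrawal and Devanur (2015). Our main lower bound uses orthogonality graphs over $\mathbb F_2$, a standard family of pseudorandom graphs with large cliques (see Krivelevich and Sudakov 2006). Lemma 6 is related to the inequalities of Border (1991) for allocation rules.

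### 1.2 Our Contributions

Assume that utilities lie in $[0,1]$, that $m,c\ge2$, and that $c\ge\ln^2m$. Let $\varepsilon=(\ln^2m/c)^{1/3}$, and let $\mathrm{Reg}(m,c)$ be the best worst-case regret of an online algorithm with unrestricted computation.

1. We give an algorithm with regret $O(\varepsilon\ln(e/\varepsilon)\,nc)$ (Theorem 1). It makes one exact offline computation on a sample.
2. For large $m$ and $c\le m^{1/6}$, every algorithm has regret $\Omega(\varepsilon nc)$ (Theorem 2).
3. For every $m\ge 2$ and $c$ at least a large constant times $\ln^3m$, every algorithm has regret $\Omega(nc^{2/3})$ (Theorem 3).

Together these give, throughout the stated range (Theorem 4),
$$\Omega\!\left(\frac{\varepsilon}{\ln^{2/3}(e/\varepsilon)}\right)\le\frac{\mathrm{Reg}(m,c)}{nc}\le O\big(\varepsilon\ln(e/\varepsilon)\big).$$
For a fixed number of rooms, the regret is between $\Omega(n^{5/3})$ and $O(n^{5/3}\ln n)$. On instances with optimum $\Omega(nc)$, the algorithm is $(1+o(1))$-competitive once $c/\ln^2m\to\infty$.

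## 2 Model and Preliminaries

### 2.1 No-Rejection Roommate Matching With Large Rooms

There are $m$ rooms with $c$ beds each and a set $V$ of $n=mc$ persons. Each person has a valuation in $[0,1]$ for each room. Each pair has a mutual utility $w(u,v)=w(v,u)\in[0,1]$, and $w(u,u)=0$.

Persons arrive in uniformly random order. An arriving person reveals her room valuations and her mutual utilities with earlier persons. She must then be placed permanently in a room with a free bed.

The welfare is the sum of the valuations of the assigned rooms and the mutual utilities of all pairs of roommates. The *regret* of an algorithm on an instance is the optimal offline welfare minus the algorithm's expected welfare. $\mathrm{Reg}(m,c)$ is the infimum over algorithms of the supremum over instances.

Throughout, $m,c\ge2$, $c\ge\ln^2m$ and $\varepsilon=(\ln^2m/c)^{1/3}$. All implied constants are absolute. We use the following fact twice. If $N$ has mean $s\ge1$ and variance at most $s$, then
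$$\mathbb E|N^2-s^2|\le2s\,\mathbb E|N-s|+\mathbb E(N-s)^2\le3s^{3/2}.\tag{1}$$

### 2.2 Fractional Allocations

For $U\subseteq V$, let $\mathcal P(U)$ be the set of tuples $y=(y_1,\dots,y_m)$ of probability vectors on $U$ with $\sum_ry_r(v)=m/|U|$ for every $v\in U$. We identify a partition of $U$ into $m$ equal parts with the tuple in which $y_r$ is uniform on part $r$.

Write $w_u=(w(u,v))_{v\in V}$. For tuples $y,z$ of vectors in $\mathbb R^V$, define
$$B(y,z)=\frac1m\sum_r\sum_uy_r(u)\langle z_r,w_u\rangle,\qquad N_U(z)=\max_{y\in\mathcal P(U)}B(y,z).$$
The form $B$ is symmetric and bilinear. An allocation $x$ of $V$ has total mutual utility $\frac{nc}2B(x,x)$.

Fix an integer $1\le s\le c$. Let $\mathcal Z$ be the set of tuples $z$ in which each $z_r$ is a difference of two non-negative vectors, each with sum at most $1$ and entries at most $1/s$. Then $|\langle z_r,w_u\rangle|\le1$. For prices $p\in\mathbb R^m$ with mean $\bar p$, put
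$$F_{z,p}(u)=\max_r\big(\langle z_r,w_u\rangle-p_r\big)+\bar p.$$
Duality for the transportation problem gives, for $z\in\mathcal Z$,
$$N_U(z)=\min_{p\in[0,2]^m}\operatorname{avg}_{u\in U}F_{z,p}(u).\tag{2}$$
The restriction on $p$ is harmless. Shifting all prices does not change $F_{z,p}$, and lowering any price above $\min_r p_r+2$ to that level cannot increase it.

Finally, let
$$\Delta(U)=\sup_{z\in\mathcal Z,\ p\in[0,2]^m}\big|\operatorname{avg}_UF_{z,p}-\operatorname{avg}_VF_{z,p}\big|.$$

**Lemma 1.** *Let $U$ be a uniformly random subset of $V$ of a given size at least $ms$. For every $\alpha\in(0,1]$,*
$$\mathbb E\,\Delta(U)\le\Delta_0,\qquad\text{where }\ \Delta_0=O\left(\alpha+\sqrt{\frac{\ln m\,\ln(2n/s)}{s}}\;\ln\frac4\alpha\right).$$

The proof is in Appendix A.

## 3 Online Roommate Matching With Large Rooms

Let $\delta=\varepsilon\ln(e/\varepsilon)$. If $\delta>1/8$, every allocation has regret $O(\delta nc)$, so assume $\delta\le1/8$. Set
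$$s=\lceil\delta c\rceil,\qquad T=n-2ms,\qquad\eta=\sqrt{\ln m/(2mT)}.$$
Since $\delta c\ge1$, we have $s\le2\delta c\le c/4$.

The algorithm has three phases. After exploring, it computes the best partition $x^*$ of the sample $S$. It then tries to make each real room $r$ as attractive to the persons of $S$ as part $r$ of $x^*$ is. A fractional allocation $y$ of $S$ puts weight on the person-room pairs for which this goal is furthest from being met. Below, $\mathrm{KL}(a\|b)=\sum(a\ln(a/b)-a+b)$.

**Algorithm 1 (ALG)**

1. *Exploration phase.* Place the first $ms$ persons, who form the set $S$, with $s$ in each room.
2. Compute a partition $x^*$ of $S$ into $m$ equal parts that maximizes $B(x^*,x^*)$. Let every $y^1_r$ be uniform on $S$, and set every counter $\ell_r$ to $0$.
3. *Matching phase.* For $t=1,\dots,T$, when $u_t$ arrives:
   - Place her in the room $r_t$ that maximizes $\langle y^t_r,w_{u_t}\rangle-\ell_r/s$, breaking ties toward smaller $\ell_r$. Increase $\ell_{r_t}$ by one.
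   - For $v\in S$ and each room $r$, let $g_t(v,r)=\langle x^*_r,w_v\rangle-m\,\mathbf 1[r=r_t]\,w(u_t,v)$.
   - Let $y^{t+1}$ minimize $\mathrm{KL}(y\,\|\,y^te^{\eta g_t})$ over $y\in\mathcal P(S)$, where the product is entrywise.
4. *Forced phase.* Place the last $ms$ persons in the remaining beds.

Only revealed utilities are used. The update of $y$ is a matrix scaling problem. Let $\hat x\in\mathcal P(V)$ be the final allocation.

**Lemma 2.** *During the matching phase, the counters differ by at most $s$, and no room overflows.*

*Proof.* The scores $\langle y^t_r,w_{u_t}\rangle$ lie in $[0,1]$. So a room whose counter exceeds the smallest by $s$ is never chosen, and the first claim follows by induction. Hence $\ell_r\le T/m+s=c-s$. ∎

**Lemma 3.** *Let $x^\circ$ be an allocation of $V$ with maximum mutual utility. Then $\mathbb E\,B(x^*,x^*)\ge B(x^\circ,x^\circ)-4/\sqrt s$.*

*Proof.* Restrict $x^\circ$ to $S$. Each pair survives with probability $\frac{ms(ms-1)}{n(n-1)}$. The expected utility of the surviving ordered pairs is therefore at least $ms^2(B(x^\circ,x^\circ)-1/s)$.

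The size $N_r$ of part $r$ has mean $s$ and variance at most $s$. Moving the excess persons to deficient parts destroys at most $\sum_r|N_r^2-s^2|$ ordered pairs. Apply (1) and divide by $ms^2$. ∎

**Lemma 4.** $\displaystyle\mathbb E\,N_S(x^*-\hat x)\le2\Delta_0+3\sqrt{\frac{\ln m}c}+\frac{2s}c+\frac1{2s}.$

*Proof.* For $y\in\mathcal P(S)$, the matrix $q=y/m$ is a probability distribution on $S\times[m]$, and
$$\langle q,g_t\rangle=B(y,x^*)-\langle y_{r_t},w_{u_t}\rangle.$$
Also, $nB(y,\hat x)$ is the sum over all persons $u$ of $\langle y_r,w_u\rangle$, where $r$ is the room of $u$. There are $2ms$ persons outside the matching phase, so
$$nB(y,x^*-\hat x)\le\sum_t\langle q,g_t\rangle+2ms.\tag{3}$$

We first compare $q$ with $q^t=y^t/m$. We have $\eta g_t\le1$, and $e^x\le1+x+x^2$ for $x\le1$. The Pythagorean inequality for KL projections then gives
$$\mathrm{KL}(q\|q^{t+1})\le\mathrm{KL}(q\|q^te^{\eta g_t})\le\mathrm{KL}(q\|q^t)-\eta\langle q-q^t,g_t\rangle+\eta^2\langle q^t,g_t^2\rangle.$$
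Room $r_t$ has mass $1/m$ under $q^t$, so $\langle q^t,g_t^2\rangle\le1+m\le2m$. The $S$-marginal of $q$ is uniform, so $\mathrm{KL}(q\|q^1)\le\ln m$. Summing over $t$ shows that, for all $q$ simultaneously,
$$\sum_t\langle q-q^t,g_t\rangle\le\frac{\ln m}\eta+2\eta mT\le3n\sqrt{\frac{\ln m}c}.\tag{4}$$

It remains to bound $\sum_t\langle q^t,g_t\rangle$. Just before step $t$, define $p^t_r=(\ell_r-\min_{r'}\ell_{r'})/s$. These prices lie in $[0,1]$ by Lemma 2. The choice of $r_t$ gives
$$\langle q^t,g_t\rangle=B(y^t,x^*)-F_{y^t,p^t}(u_t)-(p^t_{r_t}-\bar p^t).$$
In terms of the final counters,
$$\sum_t(p^t_{r_t}-\bar p^t)=\frac1s\left[\sum_r\binom{\ell_r}2-\frac1m\binom T2\right]\ge-\frac T{2s}.$$

Since $y^t\in\mathcal Z$ and $x^*\in\mathcal P(S)$, equation (2) gives $B(y^t,x^*)\le\operatorname{avg}_SF_{y^t,p^t}$. Given the past, $u_t$ is uniform on the set $U_t$ of persons yet to arrive. Hence
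$$\mathbb E\big[B(y^t,x^*)-F_{y^t,p^t}(u_t)\big]\le\mathbb E\,\Delta(S)+\mathbb E\,\Delta(U_t)\le2\Delta_0,$$
because $U_t$ is a uniformly random set of size greater than $ms$.

Thus $\mathbb E\sum_t\langle q^t,g_t\rangle\le n(2\Delta_0+\frac1{2s})$. Combine this with (3) and (4). ∎

**Theorem 1.** *For $m,c\ge2$, $c\ge\ln^2m$ and utilities in $[0,1]$, we have $\mathrm{Reg}(m,c)=O(\varepsilon\ln(e/\varepsilon)\,nc)$. ALG attains this bound whenever $\delta\le 1/8$.*

*Proof.* Let $z=x^*-\hat x$, which lies in $\mathcal Z$. By the symmetry of $B$,
$$B(x^*,x^*)-B(\hat x,\hat x)=B(x^*,z)+B(\hat x,z)\le N_S(z)+N_V(z)\le2N_S(z)+\Delta(S).$$
The last step uses (2), with the prices that are optimal for $S$. Room valuations contribute at most $n$ to any allocation. By Lemmas 3 and 4, the regret divided by $nc$ is therefore
$$O\left(\Delta_0+\frac sc+\frac1{\sqrt s}+\sqrt{\frac{\ln m}c}+\frac1c\right).$$
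The last four terms are $O(\delta)$. For the first, take $\alpha=\delta$ in Lemma 1 and note that $\ln(2n/s)=O(\ln m\,\ln(e/\varepsilon))$. The square root in that lemma is then $O\big(\sqrt{\ln^2m/(\varepsilon c)}\big)=O(\varepsilon)$. So $\Delta_0=O(\delta)$ as well. ∎

## 4 Lower Bounds

Both constructions have many groupings of nearly equal value. A hidden bias of size $\gamma$ makes one of them better by order $\gamma$. The bias cannot be learned from the first $\Theta(\gamma n)$ arrivals. The algorithm must then either keep a poor grouping or abandon its early placements.

### 4.1 From Algorithms to Policies

All room valuations are zero. A hidden parameter $\theta$ is drawn first. The persons then receive i.i.d. *types* from a distribution $\pi_\theta$ on a finite set. Persons of types $\xi$ and $\xi'$ have mutual utility $(1+\kappa(\xi,\xi'))/2$, where $\kappa$ is symmetric with values in $[-1,1]$.

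This is a mixture of random-order instances, so its average regret is a lower bound on the worst-case regret. We may reveal the types to the algorithm and fix its random bits.

All rooms end up full. The welfare is therefore $\frac{n(c-1)}4+\frac{nc}4K$, where $ncK$ is the sum of $\kappa$ over ordered pairs of roommates.

A *policy* $f$ maps each type to a probability vector over the rooms. It is *balanced* if $\mathbb E_\xi f_r(\xi)=1/m$ for all $r$. With $\xi,\xi'$ independent draws from $\pi_\theta$, define
$$\mathrm{Val}(f)=m\sum_r\mathbb E_{\xi,\xi'}\big[f_r(\xi)f_r(\xi')\kappa(\xi,\xi')\big].$$
Given the first $t-1$ types, the algorithm's rule for the $t$-th arrival is a policy $f^t$. Put $\bar f=\frac1n\sum_tf^t$ and $A_r=\sum_t\mathbb E_\xi f^t_r(\xi)$.

**Lemma 5.** *We have $\mathbb EA_r^2\le2c^2$. Moreover, for any balanced policies $f^\theta$, the expected regret is at least*
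$$\frac{nc}4\left(\mathbb E\,\mathrm{Val}(f^\theta)-\mathbb E\,\mathrm{Val}(\bar f)-12\sqrt{\frac{\ln m}c}\right).$$

*Proof.* Condition on $\theta$. Let $\alpha_t=\mathbb E_\xi f^t_r(\xi)$, the probability that arrival $t$ enters room $r$ given the past. Then $\mathbb EA_r=c$, and $\sum_{i\ge t}\alpha_i$ has conditional expectation at most $c$ given that past. The first claim follows from $A_r^2\le2\sum_t\alpha_t\sum_{i\ge t}\alpha_i$.

*The offline optimum.* Assign the persons independently according to $f^\theta$. The expected value of $K$ is $(1-1/n)\mathrm{Val}(f^\theta)$. Restoring the room sizes from $N_r$ to $c$ creates or destroys at most $\sum_r|N_r^2-c^2|$ ordered pairs. By (1), the optimum has $\mathbb EK\ge\mathrm{Val}(f^\theta)-4/\sqrt c$.

*The algorithm.* Let arrival $i$ have type $\xi_i$ and room $r_i$. Fix $t$, a room $r$ and a type $\xi$. Put $X_i=\mathbf 1[r_i=r]\,\kappa(\xi,\xi_i)$, and let $\bar X_i$ be its expectation given the past. Note that $\sum_iX_i^2\le c$.

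Take $\lambda=\sqrt{\ln m/(4c)}\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E\exp\Big(\lambda\sum_{i<t}(X_i-\bar X_i)-\lambda^2c\Big)\le1.$$
It follows that $\mathbb E\max_r\sum_{i<t}(X_i-\bar X_i)\le\lambda c+(\ln m)/\lambda\le3\sqrt{c\ln m}$.

The type $\xi_t$ is independent of the past, so we may substitute it for $\xi$. This gives
$$\mathbb EK\le\frac2{nc}\,\mathbb E\sum_{i<t}\sum_r\mathbb E_{\xi,\xi'}\big[f^t_r(\xi)f^i_r(\xi')\kappa(\xi,\xi')\big]+6\sqrt{\frac{\ln m}c},$$
where the sum is over all pairs $i<t$. Adding the terms with $i=t$ shows that the first expression is at most $\mathbb E\,\mathrm{Val}(\bar f)+1/c$. Subtract the two estimates. ∎

In both constructions, $1/n\le\gamma\le1/6$. Let $t_0=\lceil2\gamma n\rceil$ and $\tau=t_0/n$, so that $2\gamma\le\tau\le3\gamma$. Write $\bar f=\tau f^E+(1-\tau)f^L$, where $f^E$ averages the first $t_0$ policies and $f^L$ averages the rest.

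The cost of changing one's mind comes from the following inequality. In any inner product space, if $a=\tau b+(1-\tau)b'$, then
$$\|a\|^2\le\tau\|b\|^2+(1-\tau)\|b'\|^2-\tau\|a-b\|^2.\tag{5}$$
Indeed, equality holds when the last coefficient is $\tau/(1-\tau)$.

### 4.2 Many Rooms

In this subsection, $m$ is large and $\ln^2m\le c\le m^{1/6}$. Let $d$ be the largest multiple of $4$ with $2^{8d}\le m$, and set
$$Q=2^d,\quad R=Q^{1/4},\quad D=QR,\quad M=2mR,\quad\gamma=\left(\frac{d^2}{60c}\right)^{1/3}.$$
Then $\gamma=\Theta(\varepsilon)$, $Q^{-1/2}\le\gamma\le1/6$, and $D/(MQ)=1/(2m)$.

Let $\omega$ be a non-degenerate alternating bilinear form on $\mathbb F_2^{2d}$. The matrix $((-1)^{\omega(x,x')})_{x,x'}$ is a symmetric Hadamard matrix, so its operator norm is $Q$. A *Lagrangian* is a $d$-dimensional subspace on which $\omega$ vanishes.

There are $\prod_{i=1}^d(2^i+1)$ Lagrangians. Of these, $\prod_{i=1}^{d-k}(2^i+1)$ contain a given $k$-dimensional subspace on which $\omega$ vanishes (Taylor 1992). A fixed Lagrangian $\Lambda'$ has at most $4\cdot2^{k(d-k)}$ subspaces of dimension $k$. A union bound therefore gives, for a uniformly random Lagrangian $\Lambda$,
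$$\mathbb P[\dim(\Lambda\cap\Lambda')\ge k]\le4\cdot2^{-k(k+1)/2}.\tag{6}$$

**The instance.** The hidden parameter consists of independent uniformly random Lagrangians $\Lambda_1,\dots,\Lambda_M$. An *atom* is a pair $z=(j,x)\in[M]\times\mathbb F_2^{2d}$, and $j$ is its *channel*. The atom is *planted* if $x\in\Lambda_j$. Atoms have distribution
$$\nu(z)=\frac{\rho(z)}{MQ^2},\qquad\rho(z)=\begin{cases}1+\gamma&\text{if $z$ is planted,}\\1-\gamma/(Q-1)&\text{otherwise.}\end{cases}$$
The channel of a random atom is uniform.

With probability $1/2$, a person is a *dummy* and has $\kappa=0$ with everyone. Otherwise she is *real*, and her type is a sequence $z_1,\dots,z_D$ of independent atoms.

For two real persons, a *coincidence* is a pair of atoms, one from each, in the same channel. The *sign* of a coincidence $(j,x),(j,x')$ is $(-1)^{\omega(x,x')}$. If there is exactly one coincidence, $\kappa$ is its sign. Otherwise $\kappa=0$.

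The *profile* $a$ of a policy $f$ and its norm are
$$a_r(z)=\frac1D\sum_{i=1}^D\mathbb E[f_r(\xi)\mid\xi\text{ real},\ z_i=z],\qquad\|a\|^2=D\sum_{r,z}\nu(z)a_r(z)^2.$$
Let $\bar a_r=\mathbb E[f_r(\xi)\mid\xi\text{ real}]$. Let $a\mathbf 1_\Lambda$ denote $a$ with its entries at non-planted atoms set to zero.

**Lemma 6.** *Every policy satisfies*
$$8\,\mathrm{Val}(f)\le\|a\|^2+\gamma\|a\mathbf 1_\Lambda\|^2+O(1/Q),\tag{7}$$
$$\|a\|^2\le\frac12+\frac1D+2D\Big(\sum_r\bar a_r^2\Big)^{1/2}.\tag{8}$$

*Proof.* For two real persons, let $X$ be the number of coincidences and $\kappa^\circ$ the sum of their signs. Then $|\kappa-\kappa^\circ|\le X(X-1)$ and $\mathbb EX(X-1)\le D^4/M^2$. Replacing $\kappa$ by $\kappa^\circ$ thus changes $\mathrm{Val}(f)$ by at most $mD^4/M^2=O(1/Q)$.

After this replacement, the operator norm bound in each channel shows that the value is at most
$$\frac m4D^2Q\sum_{r,z}\nu(z)^2a_r(z)^2=\frac D8\sum_{r,z}\nu(z)\rho(z)a_r(z)^2.$$
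This proves (7).

For (8), the definition of the profile gives $\|a\|^2=\mathbb E\sum_rf_r(\xi)\sum_ia_r(z_i)$, with $\xi$ real. Non-negative numbers $\beta_i$ satisfy
$$\sum_i\beta_i\le\max_i\beta_i+\Big(\sum_{i\ne i'}\beta_i\beta_{i'}\Big)^{1/2}.$$
Put $a^*(z)=\max_ra_r(z)$. Jensen's inequality and the independence of the atoms give
$$\|a\|^2\le\mathbb E\max_ia^*(z_i)+D\Big(\sum_r\bar a_r^2\Big)^{1/2}.$$
Also $\|a\|^2\ge D\,\mathbb E\,a^*(z_1)^2$. We subtract this from twice the previous inequality. With $G(t)=\nu(a^*>t)$,
$$2\,\mathbb E\max_ia^*(z_i)-D\,\mathbb E\,a^*(z_1)^2=2\int_0^1\big[1-(1-G(t))^D-DtG(t)\big]\,dt.$$
The integrand is largest when $(1-G(t))^{D-1}=t$, where it equals $1-Dt+(D-1)t^{D/(D-1)}$. The right side is therefore at most $D/(2D-1)\le1/2+1/D$. ∎

**Lemma 7.** *For every $\theta$, some balanced policy has value at least $(1+\gamma)/16-O(1/Q)$.*

*Proof.* The *class* of a real person is the least channel $j$ in which she has a planted atom. Her *leading atom* is her first planted atom in that channel. If she has no planted atom, her class is $0$.

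Let $P_j$ be the probability of class $j$, and let $q=(1+\gamma)/(MQ)$. For $j\ge1$, we have $P_j=(1-(j-1)q)^D-(1-jq)^D$. Hence
$$Dq(1-jq)^{D-1}\le P_j\le Dq=\frac{1+\gamma}{2m}.$$
Also $P_0\le e^{-R}\le1/m$.

Assign the classes one at a time to the currently lightest room. Each room receives total class probability at most $2/m$. Real persons are half of the population, so the dummies can be distributed to make the policy balanced.

Comparing the sum with an integral gives
$$\sum_{j\ge1}P_j^2\ge D^2q\left(\int_0^{Mq}(1-t)^{2D-2}dt-q\right)\ge\frac{Dq}2\big(1-e^{-R}-2Dq\big).$$

Now condition on the classes of two real persons, and on the positions and values of their leading atoms. Each other atom is conditioned only to avoid a set of planted atoms, whose mass is at most $1/2$. It therefore falls in a given channel with probability at most $2/M$.

So, with probability at least $1-2D^2/M$, there is no coincidence except possibly between the two leading atoms. In that event, $\kappa=1$ if the two classes are equal and nonzero, and $\kappa=0$ otherwise. The value is thus at least
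$$\frac m4\left(\sum_{j\ge1}P_j^2-\frac2m\cdot\frac{4D^2}M\right)\ge\frac{1+\gamma}{16}-O(1/Q).\qquad∎$$

**Lemma 8.** *The profile $b$ of the early policy $f^E$ satisfies $\mathbb E\|b\mathbf 1_\Lambda\|^2\le\frac1{16}\mathbb E\|b\|^2+O(1/R)$.*

*Proof.* Fix a channel $j$. Let $\mathcal D_j$ consist of the first $t_0$ types and all $\Lambda_i$ with $i\ne j$. For $z=(j,x)$, put $\psi(z)=\mathbb P[x\in\Lambda_j\mid\mathcal D_j]$. Draw $\Lambda'$ from the posterior of $\Lambda_j$ given $\mathcal D_j$, conditionally independently of $\Lambda_j$. Then
$$\mathbb E\sum_x\psi(j,x)^2=\mathbb E|\Lambda_j\cap\Lambda'|.$$

Compare this experiment with a null experiment in which the atoms of channel $j$ are uniform and $\Lambda'$ is generated from $\mathcal D_j$ by the same rule. Under the null, $\Lambda'$ is independent of $\Lambda_j$. The second moment of the likelihood ratio under the null is at most
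$$\left(1+\frac{\gamma^2}{M(Q-1)}\right)^{t_0D}\le e^{\tau c\gamma^2}\le e^{d^2/20}.$$
By Cauchy–Schwarz and (6), in the true experiment
$$\mathbb P[\dim(\Lambda_j\cap\Lambda')\ge d/2]\le\big(4\cdot2^{-d^2/8}e^{d^2/20}\big)^{1/2}\le1/Q$$
for large $d$. Consequently $\mathbb E\sum_x\psi(j,x)^2\le\sqrt Q+1$.

Let $\phi(z)=\sum_rb_r(z)^2\in[0,1]$. The data $\mathcal D_j$ determine $f^E$. Given these data, $\phi(z)$ depends on $\Lambda_j$ only through the law of a person's other $D-1$ atoms. Changing $\Lambda_j$ changes that law by at most $D/M$ in total variation. So, for $z$ in channel $j$, the variable $\tilde\phi(z)=\mathbb E[\phi(z)\mid\mathcal D_j]$ is within $4D/M$ of $\phi(z)$.

We have $\psi\tilde\phi\le\tilde\phi^2/64+16\psi^2\le\tilde\phi/64+16\psi^2$, and there are $MQ$ planted atoms. Summing over all channels,
$$\mathbb E\sum_{z\text{ planted}}\phi(z)\le\frac1{64}\,\mathbb E\sum_z\phi(z)+16M(\sqrt Q+1)+4DQ.$$
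Multiply by $2D/(MQ^2)$ and use $1/2\le\rho\le2$. The last two terms become $O(1/R)$. ∎

**Theorem 2.** *If $m$ is sufficiently large and $\ln^2m\le c\le m^{1/6}$, then $\mathrm{Reg}(m,c)=\Omega(\varepsilon nc)$.*

*Proof.* Let $a,b,b'$ be the profiles of $\bar f,f^E,f^L$. Both $\bar b_r$ and $\bar b'_r$ are at most $2A_r/t_0$. By (8) and Lemma 5, both $\mathbb E\|b\|^2$ and $\mathbb E\|b'\|^2$ are at most
$$\frac12+\frac1D+\frac{6D}{\tau\sqrt m}=\frac12+O(1/Q).$$
Lemma 8 then gives $\mathbb E\|b\mathbf 1_\Lambda\|^2\le1/8$.

Next, $\|a\mathbf 1_\Lambda\|^2\le2\|b\mathbf 1_\Lambda\|^2+2\|a-b\|^2$. Since $\tau\ge2\gamma$, inequalities (5) and (7) yield
$$8\,\mathbb E\,\mathrm{Val}(\bar f)\le\mathbb E\big[\tau\|b\|^2+(1-\tau)\|b'\|^2+2\gamma\|b\mathbf 1_\Lambda\|^2\big]+O(1/Q)\le\frac12+\frac\gamma4+O(1/Q).$$
The policy of Lemma 7 is therefore better by $\gamma/32-O(1/Q)$.

Finally, $1/Q=o(\gamma)$ and $\sqrt{\ln m/c}=O(\gamma(c\ln m)^{-1/6})=o(\gamma)$ as $m\to\infty$. Lemma 5 completes the proof. ∎

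### 4.3 Few Rooms

When $c$ is very large compared with $m$, the $O(1/Q)$ errors above exceed $\gamma$. We then use a simpler construction that has no such errors.

**Theorem 3.** *There is a constant $C$ such that $\mathrm{Reg}(m,c)=\Omega(nc^{2/3})$ whenever $m\ge2$ and $c\ge C\ln^3m$.*

*Proof.* Set $\gamma=c^{-1/3}/10$, which is at most $1/40$ when $C$ is large. There are $\lfloor m/2\rfloor$ groups, each with an independent uniform hidden sign $\theta_j$.

A person belongs to each group with probability $2/m$, and is otherwise a dummy. A member of group $j$ has a uniform $x\in\{\pm1\}^2$ and an independent $\sigma\in\{\pm1\}$ of mean $\theta_j\gamma$. Within a group,
$$\kappa=\frac14\Big[1+x_1x_1'+x_2x_2'+\frac{\sigma+\sigma'}{16}(x_1x_1'-x_2x_2')\Big].$$
In all other cases $\kappa=0$.

Fix a group $j$ and a policy $f$. Let $g_r(x)=\mathbb E_\sigma f_r$ and $h_r(x)=\mathbb E_\sigma[\sigma f_r]$. Write $g_{r0}=\mathbb E_xg_r$ and $g_{ri}=\mathbb E_x[x_ig_r]$ for $i=1,2$, and similarly for $h$. Then $\mathrm{Val}(f)=\frac1m\sum_jW_j$, where
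$$W_j=\sum_r\Big[g_{r0}^2+g_{r1}^2+g_{r2}^2+\tfrac18(h_{r1}g_{r1}-h_{r2}g_{r2})\Big].$$
Split group $j$ between two rooms, by $x_1$ if $\theta_j=1$ and by $x_2$ otherwise. If $m$ is odd, send the dummies to the last room. This policy is balanced and has $W_j=1+\gamma/16$.

For a general policy, define
$$\|g\|^2=\sum_r\mathbb E_xg_r^2\le1,\qquad I=1-\|g\|^2,\qquad J(g)=\sum_r(g_{r1}^2-g_{r2}^2).$$
Since $|g_{r1}|,|g_{r2}|\le1/2$ and $\sum_r|g_{ri}|\le1$, we have $|J(g)|\le1/2$. Cauchy–Schwarz gives $|J(g)-J(g')|\le2\|g-g'\|$. Moreover,
$$|h_r-\theta_j\gamma g_r|\le2\,\mathbb E_\sigma|f_r-g_r|\le4g_r(1-g_r),$$
and $\sum_r\mathbb E_x[g_r(1-g_r)]=I$. Bessel's inequality now yields
$$W_j\le\|g\|^2+\frac I2+\frac\gamma8\theta_jJ(g)=1-\frac I2+\frac\gamma8\theta_jJ(g).$$

Apply this to $\bar f$. Let $g^E$ correspond to $f^E$, and put $\zeta=\|g-g^E\|$. By (5), $I\ge\tau\zeta^2$. Let $g^\circ$ be defined like $g^E$ but with $\sigma$ unbiased. It depends only on the first $t_0$ types, and $\|g^E-g^\circ\|\le\gamma$. Therefore
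$$W_j\le1-\frac{\tau\zeta^2}2+\frac\gamma8\big(\theta_jJ(g^\circ)+2\gamma+2\zeta\big)\le1+\frac\gamma8\Big(\theta_jJ(g^\circ)+2\gamma+\frac18\Big),$$
where we maximized over $\zeta$ and used $\tau\ge2\gamma$.

In a null experiment where group $j$ is unbiased, $\theta_jJ(g^\circ)$ has mean zero. The likelihood ratio for the first $t_0$ types has second moment $(1+2\gamma^2/m)^{t_0}\le e^{6c\gamma^3}=e^{0.006}$. By Cauchy–Schwarz,
$$\mathbb E[\theta_jJ(g^\circ)]\le\tfrac12\sqrt{e^{0.006}-1}<0.04.$$
Hence $\mathbb EW_j\le1+\gamma/32$. The gap between the two values is at least $\frac{\lfloor m/2\rfloor}m\cdot\frac\gamma{32}\ge\frac\gamma{96}$. For large $C$, the error term in Lemma 5 is at most half of this. ∎

### 4.4 The Optimal Regret

**Theorem 4.** *For all $m,c\ge2$ with $c\ge\ln^2m$, and utilities in $[0,1]$,*
$$\Omega\big(\varepsilon\ln^{-2/3}(e/\varepsilon)\big)\le\frac{\mathrm{Reg}(m,c)}{nc}\le O\big(\varepsilon\ln(e/\varepsilon)\big).$$

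*Proof.* The upper bound is Theorem 1.

Suppose that Theorem 2 does not apply. Then $m$ is bounded or $c>m^{1/6}$, and in both cases $\ln m=O(\ln(e/\varepsilon))$. Since $c^{-1/3}=\varepsilon\ln^{-2/3}m$, Theorem 3 gives the lower bound for all but finitely many such pairs $(m,c)$.

For the remaining pairs, it suffices to show that $\mathrm{Reg}(m,c)>0$. Give one uniformly random pair utility $1$, and set all other utilities to $0$. With probability $2/n$, one member of the pair arrives last, and until then the algorithm sees only zeros. Her partner is then in the room with the free bed with probability $(c-1)/(n-1)\le1/2$. So the regret is at least $1/n$. ∎

## 5 Conclusion

For utilities in $[0,1]$ and $c\ge\ln^2m$, we determined the optimal regret of roommate matching without rejections up to powers of $\ln(e/\varepsilon)$. Roommate utilities change the capacity needed from $\varepsilon^{-2}\ln m$ to about $\varepsilon^{-3}\ln^2m$. In our lower bound, the extra $1/\varepsilon$ arises because early placements lose their value when the grouping changes. The extra $\ln m$ arises because there are $2^{\Theta(\ln^2m)}$ candidate cliques in each channel.

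We have not closed the gap in $\ln(e/\varepsilon)$, and we do not treat $c<\ln^2m$. Another question is what efficient algorithms can achieve. Lemma 4 does not use the optimality of $x^*$. Any offline method for the sample can therefore be substituted in step 2, at the price of its own error.

## Appendix A: Proof of Lemma 1

We use two standard results.

- The expectation of a convex function of a sample sum is no larger for sampling without replacement than with replacement (Hoeffding 1963, Theorem 4). The proof also applies to vector-valued sums.
- Consider a class of functions bounded by $3$ in absolute value. Suppose that it has a $\beta$-cover of size $e^{H(\beta)}$ in $L_2(\mu)$ for every probability measure $\mu$. For $N$ i.i.d. samples, symmetrization and Dudley's entropy integral bound the expected largest deviation of an empirical mean by
$$O\left(\alpha+N^{-1/2}\int_\alpha^3\sqrt{1+H(\beta)}\,d\beta\right)$$
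for every $\alpha\in(0,1]$ (see Srebro, Sridharan, and Tewari 2010).

The functions $F_{z,p}$ are bounded by $3$, and $\Delta(U)$ is a convex function of the empirical distribution of $U$. Since $N\ge ms$, it suffices to prove
$$H(\beta)=O\big(m\beta^{-2}\ln m\,\ln(2n/s)\big).\tag{9}$$

We use Maurey's empirical method (Pisier 1981), together with a change of measure that avoids a factor $\ln n$. Fix $\mu$ and $\beta\le1$, and define a pseudometric by
$$\mathrm{dist}(z,z')^2=\mathbb E_{u\sim\mu}\max_r\langle z_r-z'_r,w_u\rangle^2.$$

Given $z\in\mathcal Z$, write $z_r=z_r^+-z_r^-$ as in the definition of $\mathcal Z$. Draw $k=\lceil2(1+\ln2m)/\beta^2\rceil$ independent samples from each of these $2m$ vectors, using a blank symbol for any missing mass. Let $\tilde z_r$ be the difference of the two empirical vectors, with blanks contributing zero.

For each $u$ and $r$, Hoeffding's inequality gives
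$$\mathbb P\big[|\langle\tilde z_r-z_r,w_u\rangle|>t\big]\le2e^{-kt^2}.$$
A union bound over $r$ and integration give $\mathbb E\,\mathrm{dist}(z,\tilde z)^2\le(1+\ln2m)/k\le\beta^2/2$. Hence the event $E_z=\{\mathrm{dist}(z,\tilde z)\le\beta\}$ has probability at least $1/2$.

Now consider a reference distribution under which each of the $2mk$ samples is independently blank with probability $1/2$ and otherwise uniform on $V$. The likelihood ratio of each sample is at most $2n/s$. So $E_z$ has reference probability at least $\frac12(2n/s)^{-2mk}$.

For points $z$ at pairwise distance greater than $2\beta$, the events $E_z$ are disjoint. A maximal set of such points therefore has at most $2(2n/s)^{2mk}$ elements, and it is a $2\beta$-cover of $\mathcal Z$.

Finally,
$$|F_{z,p}(u)-F_{z',p'}(u)|\le\max_r|\langle z_r-z'_r,w_u\rangle|+2\|p-p'\|_\infty.$$
Combining the cover of $\mathcal Z$ with a grid of at most $(1+2/\beta)^m$ price vectors gives a $4\beta$-cover of the functions $F_{z,p}$. This proves (9). ∎
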